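# A Direct LCP for Proper Equilibria of Bimatrix Games

Claude

*Autonomous unpublished manuscript*

Sørensen showed that Lemke's algorithm, run on a linear complementarity problem (LCP) of polynomial size, yields a symbolic $\varepsilon$-proper equilibrium of any bimatrix game with rational payoffs. We give a short, elementary proof of this theorem. Our LCP has two complementarity conditions for each ordered pair of distinct pure strategies of a player. Its solutions satisfy Myerson's definition by a one-line argument, and a single induction excludes ray termination. The proof uses no auxiliary game, permutahedron, sorting network, linear programming duality or fixed point machinery.

Additional Key Words and Phrases: Proper Equilibrium, Lemke's Algorithm, Linear Complementarity

## 1. INTRODUCTION

A Nash equilibrium may depend on each player being certain that the other never errs. Equilibrium refinements test whether it survives small mistakes. In the *proper equilibrium* of Myerson [1978], every mistake is possible, but a costly mistake is far less likely than a cheaper one.

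Consider a bimatrix game with payoff matrices $A,B\in\mathbb{Q}^{m\times n}$. We write a strategy profile as one vector $p\in\mathbb{R}^{m+n}$, with the row player's probabilities first. The payoffs of the $m+n$ pure strategies are the coordinates of

$$u(p)=Up,\qquad U=\begin{pmatrix}0&A\\ B^\top&0\end{pmatrix}.$$

Let $P$ be the set of ordered pairs of distinct pure strategies belonging to the same player. The profile $p$ is *$\varepsilon$-proper* if all its coordinates are positive and

$$u_i(p)<u_j(p)\ \Longrightarrow\ p_i\le\varepsilon p_j\qquad\text{for all }(i,j)\in P. \tag{1}$$

A proper equilibrium is a limit of $\varepsilon$-proper profiles as $\varepsilon\to0^+$. A *symbolic $\varepsilon$-proper equilibrium* is a vector of polynomials in $\varepsilon$, with rational coefficients, that is an $\varepsilon$-proper profile for all sufficiently small $\varepsilon>0$. Its constant terms form an exact proper equilibrium.

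Fig. 1 shows Myerson's example, in which all three diagonal cells are Nash equilibria. Take $\varepsilon<1/9$. Against a fully mixed opponent, strategy 3 is worse than strategy 2, so (1) gives $p_3\le\varepsilon p_2$ for both players. This makes 3 worse than 1, so $p_3\le\varepsilon p_1$, which in turn makes 2 worse than 1. Only the top left cell is proper. A symbolic witness has both players use $(1-\varepsilon/2-\varepsilon^2/2,\ \varepsilon/2,\ \varepsilon^2/2)$.

$$A=B=\begin{pmatrix}1&0&-9\\0&0&-7\\-9&-7&-7\end{pmatrix}$$

*Fig. 1. A game with three pure Nash equilibria, one of which is proper.*

Sørensen [2012] computes such witnesses by solving an auxiliary game of Kohlberg and Mertens [1986], whose strategy spaces are permutahedra. Most of the work lies in describing those polytopes compactly and in showing that Lemke's algorithm can handle the description.

We encode (1) directly. The condition is unchanged when either player's vector is rescaled, so we may replace probabilities by weights (Section 3). Each strategy starts with weight 1 and receives, for each worse strategy, a bonus of $1/\varepsilon$ times the weight of that strategy. This rule is already an LCP (Section 4). While the artificial variable of Lemke's algorithm is positive, bonuses go only to *strictly* better strategies. They cannot feed back on themselves, so the weights stay bounded and the algorithm must reach a solution (Section 5). This gives a new proof of the main theorem of Sørensen [2012].

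**THEOREM 1.1 (SØRENSEN).** *From any bimatrix game with rational payoffs, one can construct in polynomial time a rational LCP and a covering vector for which Lemke's algorithm ends with a solution. A symbolic $\varepsilon$-proper equilibrium of the game is obtained from the final basis in polynomial time.*

The game may be degenerate. As in the original theorem, no polynomial bound on the number of pivots is claimed. The usual complexity consequence follows.

**COROLLARY 1.2.** *Finding a symbolic $\varepsilon$-proper equilibrium of a bimatrix game with rational payoffs is PPAD-complete.*

Sørensen states his corollary for limits of equilibria of the Kohlberg–Mertens games. Section 6, which is not needed for either result above, shows that the proper equilibrium we compute is such a limit.

## 2. RELATED RESEARCH

The proof of Sørensen [2012] has four ingredients. The theorem of Kohlberg and Mertens [1986] reduces the problem to a game on permutahedra. The extended formulation of Goemans [2015] describes these by sorting networks. Linear programming duality turns best responses into an LCP. Finally, a criterion of Koller et al. [1996], verified through two lemmas and a shift of the payoffs, excludes ray termination. Hansen and Lund [2018; 2021] carry this approach over to polymatrix games and quasi-proper equilibria. For zero-sum extensive-form games, Ganzfried [2026] keeps the permutahedra but describes them by doubly stochastic matrices. Our proof uses none of the four ingredients.

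The closest work in spirit is that of Filos-Ratsikas et al. [2023]. Following Myerson's existence proof, they treat (1) as a system of conditional linear constraints, and show that computing an $\varepsilon$-proper equilibrium is in PPAD. Their argument is short once their linear-OPT-gate and the characterization of PPAD by piecewise linear fixed points are available. Zhang et al. [2026] apply that framework to extensive-form games, and obtain LCPs with entries linear in $\varepsilon$ by encoding the gates of a circuit. We share the pairwise view of (1) with these papers. Our contribution is the explicit system (2)–(4) and its termination argument, which make the general machinery unnecessary for bimatrix games.

Two devices are borrowed. Bounding homogeneous variables below by 1, and relaxing only some rows of an LCP, is familiar from pivoting algorithms for markets [Eaves 1976; Garg et al. 2015]. Solving at one small value of $\varepsilon$ and reusing the basis for all smaller values is standard for equilibrium refinements [Miltersen and Sørensen 2010; Farina and Gatti 2017; Farina et al. 2018; Ganzfried 2026]. Section 5.2 includes the short proof of this step.

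## 3. WEIGHTS IN PLACE OF PROBABILITIES

We assume that $P$ is nonempty, since a $1\times1$ game is trivial. After multiplying by a common denominator, we also assume that $A$ and $B$ have integer entries.

Suppose a positive vector $x\in\mathbb{R}^{m+n}$ satisfies (1). Multiplying one player's coordinates by a positive number preserves their ratios and that player's payoffs, and multiplies all the opponent's payoffs by that number. So (1) still holds. We can therefore *normalize* $x$, dividing each player's coordinates by their sum, to obtain an $\varepsilon$-proper profile.

We look for weights of the form

$$x_j=1+\sum_{i:\,(i,j)\in P}f_{ij},\qquad f_{ij}\ge0. \tag{2}$$

Here $f_{ij}$ is the bonus that $j$ receives on account of $i$. We want it to equal $x_i/\varepsilon$ if $j$ is better than $i$, to equal $0$ if $j$ is worse, and to lie between these values in case of a tie. In Fig. 1, this rule is met by the weights $(\theta^2,\theta,1)$ for each player, where $\theta=1+1/\varepsilon$.

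## 4. PAIRWISE CONSTRAINTS AND LCP

Fix $\varepsilon>0$. For each $(i,j)\in P$ we have two variables, $f_{ij}$ and $s_{ij}$, and two conditions:

$$0\le f_{ij}\quad\perp\quad u_i(x)-u_j(x)+s_{ij}\ \ge0, \tag{3}$$

$$0\le s_{ij}\quad\perp\quad x_i-\varepsilon f_{ij}\ \ge0. \tag{4}$$

The symbol $\perp$ says that at least one of the two quantities is zero, and $x$ abbreviates the expression in (2).

**LEMMA 4.1.** *In any solution of (3)–(4), if $(i,j)\in P$ and $u_i(x)<u_j(x)$, then $x_i<\varepsilon x_j$. Hence the normalization of $x$ is $\varepsilon$-proper.*

PROOF. By (3) we have $s_{ij}>0$, so (4) and (2) give $x_i=\varepsilon f_{ij}<\varepsilon x_j$. $\square$

Put $z=(f,s)$, and let $w$ collect the expressions to the right of $\perp$. Then (3)–(4) is an LCP in standard form,

$$w=b+M(\varepsilon)z,\qquad w,z\ge0,\qquad z^\top w=0,$$

of dimension $L=2|P|=2m(m-1)+2n(n-1)$. Explicitly, define 0/1 matrices $T$ and $H$ by $(Tx)_{ij}=x_i$ and $(Hx)_{ij}=x_j$. Then $x=\mathbf 1+H^\top f$, and

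$$M(\varepsilon)=\begin{pmatrix}(T-H)UH^\top&I\\ TH^\top-\varepsilon I&0\end{pmatrix},\qquad b=\begin{pmatrix}(T-H)U\mathbf 1\\ \mathbf 1\end{pmatrix}.$$

## 5. LEMKE'S ALGORITHM

Lemke's algorithm takes a *covering vector* $d$ and pivots among the basic solutions of the relaxed system

$$w=b+Mz+dz_0,\qquad w,z,z_0\ge0,\qquad z^\top w=0. \tag{5}$$

A solution is *basic* if it is obtained by choosing $L$ linearly independent columns of $[\,I,-M,-d\,]$ and setting the remaining variables to zero. If $b\ge0$, the algorithm returns $z=0$. Otherwise it starts from the *primary ray*, on which $z=0$ and $z_0$ is large. It breaks ties lexicographically and stops as soon as $z_0=0$. We need only its basic guarantee, which holds for every matrix $M$ [Lemke 1965; Eaves 1971; Cottle et al. 2009, Chapter 4].

**THEOREM 5.1 (LEMKE).** *Let $d\ge0$, and suppose that $b_k>0$ whenever $d_k=0$. After finitely many pivots, the algorithm ends either*

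*(i) at a basic solution of (5) with $z_0=0$, or*

*(ii) with a half-line of solutions of (5) on which $z_0>0$ and some coordinate of $w$ is identically zero.*

The theorem is often stated for $d>0$, so we recall why zeros are harmless. The hypothesis ensures that the primary ray exists. The lexicographic rule simulates adding $(\eta,\eta^2,\dots,\eta^L)$ to $b$ for a small $\eta>0$, which makes the system nondegenerate. Each vertex with $z_0>0$ then lies on exactly two edges of solutions. The path from the primary ray thus repeats no edge, and ends at $z_0=0$ or in a different unbounded edge. An edge is determined by the $L+1$ variables that are positive in its interior. On the primary ray these are $z_0$ and all of $w$, so some $w_k$ vanishes on every other edge of the path. Setting $\eta=0$ gives (i) or (ii).

### 5.1. Ray termination

We take $d=1$ in the rows (3) and $d=0$ in the rows (4). This is allowed because $b=1$ in the latter rows. So (4) is unchanged, while (3) becomes

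$$0\le f_{ij}\quad\perp\quad u_i(x)-u_j(x)+s_{ij}+z_0\ \ge0. \tag{6}$$

**LEMMA 5.2.** *For every $\varepsilon>0$, no half-line as in Theorem 5.1(ii) exists. Hence Lemke's algorithm solves (3)–(4).*

PROOF. Consider any solution of (4) and (6) with $z_0>0$. By (6),

$$f_{ij}>0\ \Longrightarrow\ u_j(x)-u_i(x)=s_{ij}+z_0>0. \tag{7}$$

Number the strategies of either player $1,2,\dots$ in order of nondecreasing payoff. By (7), $f_{ij}$ can be positive only if $i<j$, and by (4) it is at most $x_i/\varepsilon$. Therefore

$$x_j\le1+(x_1+\dots+x_{j-1})/\varepsilon,$$

and induction gives $x_j\le(1+1/\varepsilon)^{j-1}$. This bounds $x$, $f$ and $u(x)$. If $s_{ij}>0$, then $f_{ij}=x_i/\varepsilon>0$ by (4), so $s_{ij}<u_j(x)-u_i(x)$ by (7). Thus $z=(f,s)$ is bounded by a constant that depends only on the game and $\varepsilon$.

On a half-line of such solutions, $z$ must therefore be constant, and $z_0$ must tend to infinity. Far enough along it, the right-hand expressions in (6) are all positive. This forces $f=0$, so the right-hand expressions in (4) all equal 1. No coordinate of $w$ is identically zero. $\square$

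### 5.2. Making $\varepsilon$ symbolic

We can now compute an $\varepsilon$-proper profile for any given rational $\varepsilon>0$. It remains to see that one run suffices for all small $\varepsilon$.

The entries of $[\,I,-M(\varepsilon),-d,\ b\,]$ are integer polynomials of degree at most 1. In each row, add up the absolute values of all coefficients. Let $K$ be the product of these $L$ sums, and put $\varepsilon^*=1/K$. This number has polynomially many bits.

**LEMMA 5.3.** *Each $L\times L$ minor of this matrix has constant sign (positive, negative or zero) on $(0,\varepsilon^*]$.*

PROOF. Expanding the determinant shows that the absolute values of its coefficients sum to at most $K$. If it is not the zero polynomial, write it as $\varepsilon^r(a+\varepsilon h(\varepsilon))$ with $a$ a nonzero integer. On $(0,\varepsilon^*]$ we have $|\varepsilon h(\varepsilon)|\le(K-1)/K<|a|$. $\square$

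PROOF OF THEOREM 1.1. Run Lemke's algorithm on (3)–(4) with $\varepsilon=\varepsilon^*$. By Lemma 5.2, it ends at a basic solution with $z_0=0$. Keep the basis and let $\varepsilon$ vary. By Cramer's rule, each basic variable is, up to sign, an $L\times L$ minor divided by the determinant of the basis. By Lemma 5.3, positive variables stay positive and zero variables stay zero on $(0,\varepsilon^*]$. So the basis solves (3)–(4) on this whole interval.

By Lemma 4.1, normalization gives an $\varepsilon$-proper profile $p(\varepsilon)$, with strict inequalities in (1). The determinant of the basis cancels, so each player's probabilities are polynomials of degree at most $L$ divided by their sum.

To obtain polynomial probabilities, we truncate. The rational functions $p_j$ are bounded on $(0,\varepsilon^*]$, so they have Taylor series at 0. Let $q$ consist of the terms of $p$ of degree at most $L+1$. Below, all signs refer to sufficiently small $\varepsilon>0$, where a series has the sign of its first nonzero term.

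Truncation is linear, so each player's coordinates of $q$ sum to 1. The first nonzero term of $p_j$ has degree at most $L$, so $q_j>0$. Now suppose that $u_j(q)-u_i(q)>0$ for some $(i,j)\in P$. This polynomial is the truncation of $u_j(p)-u_i(p)$, which is therefore positive too. Hence $\varepsilon p_j-p_i>0$. That function has a numerator of degree at most $L+1$, so its first nonzero term has degree at most $L+1$. Up to this degree it agrees with $\varepsilon q_j-q_i$, so $q_i<\varepsilon q_j$. Thus $q$ is a symbolic $\varepsilon$-proper equilibrium.

The minors are computed by interpolation, and the coefficients of $q$ by power series division. Both take polynomial time. $\square$

PROOF OF COROLLARY 1.2. Take $\varepsilon=\varepsilon^*$. Complementary pivoting links the lexicographically feasible bases of (5) into paths and cycles. Neighbors are computable in polynomial time, and signs of determinants give a consistent local orientation [Todd 1976]. Lemma 5.2 applies to all half-lines, whether or not the algorithm reaches them. So every end of a path, other than the starting basis, has $z_0=0$, and the preceding proof converts it to a symbolic $\varepsilon$-proper equilibrium. This gives membership in PPAD. The constant terms of any output form a Nash equilibrium, and finding one is PPAD-hard [Chen and Deng 2006]. $\square$

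## 6. THE KOHLBERG–MERTENS GAMES

In the Kohlberg–Mertens game $G'(\varepsilon)$, a player with $k$ pure strategies mixes over the permutations of the weight vector $(1,\varepsilon,\dots,\varepsilon^{k-1})$. Although we did not use these games, our proper equilibrium is a limit of their equilibria. The argument uses the lexicographic view of trembles due to Blume et al. [1991].

**PROPOSITION 6.1.** *If $q$ is a symbolic $\varepsilon$-proper equilibrium of a bimatrix game, then $q(0)$ is a limit of equilibria of $G'(\varepsilon)$ as $\varepsilon\to0^+$.*

PROOF. Write one player's part of $q$ as $\sum_{r=0}^{D}\varepsilon^rq^r$. Let $S_1,\dots,S_c$ be this player's classes of equally good strategies for small $\varepsilon$, from best to worst. Let $r_\ell$ be the least $r$ for which $q^r$ is nonzero on $S_\ell$. Then $r_1=0$, and we put $r_{c+1}=D+1$. By (1), the first nonzero term of each $q_i$ with $i\in S_\ell$ has degree in $[r_\ell,r_{\ell+1})$. Put $k_\ell=|S_1|+\dots+|S_{\ell-1}|$ and $v^\ell=(\varepsilon^{k_\ell},\dots,\varepsilon^{k_{\ell+1}-1})$.

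We define new weights $y=\sum_ra_rq^r$. For $r_\ell<r<r_{\ell+1}$, set $a_r=\varepsilon^{k_\ell+(r-r_\ell)/(D+1)}$. Then choose $a_{r_c},\dots,a_{r_1}$, in this order, so that the sum of $y$ over $S_\ell$ equals the sum of $v^\ell$. This is possible because, on $S_\ell$, the vector $q^{r_\ell}$ is nonnegative and nonzero while all earlier $q^r$ vanish. By backward induction, $a_{r_\ell}/\varepsilon^{k_\ell}$ has a positive limit.

For small $\varepsilon$, all $a_r$ are therefore positive, and $a_{r+1}=o(a_r)$. It follows that $y\to q^0$, and that each fixed linear function eventually has the same sign at $y$ as at $\sum_r\varepsilon^rq^r$. In particular, the opponent's ranking of strategies is unchanged. Make this replacement for both players.

For $i\in S_\ell$, average the permutations of $v^\ell$ that put its largest entry at $i$. All other entries of the average have a common value $\rho\le\varepsilon^{k_\ell+1}$ (take $\rho=0$ if $|S_\ell|=1$). The convex hull of these averages consists of all vectors with the sum of $v^\ell$ and with entries at least $\rho$. Since $y_i/\varepsilon^{k_\ell+1}\to\infty$ for $i\in S_\ell$, this hull contains the restriction of $y$ to $S_\ell$ for small $\varepsilon$. Thus $y$ is a mixture of permutations that give larger weights to better strategies. Each such permutation is a best response in $G'(\varepsilon)$. $\square$

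## 7. DISCUSSION AND OPEN PROBLEMS

The game-theoretic content of the proof of Theorem 1.1 lies in Lemmas 4.1 and 5.2. The rest is the general guarantee for Lemke's algorithm and elementary algebra.

The simpler proof uses a larger LCP. For an $n\times n$ game its dimension is $O(n^2)$, whereas Sørensen reaches $O(n\log n)$ with asymptotically optimal sorting networks. His formulation also confines $\varepsilon$ to the constant vector, while ours has it in the matrix. We make no claim of faster running time, and we have not treated his separate linear programming result for zero-sum games.

The normalization in Section 3 relies on each player having a single opponent. In a polymatrix game, rescaling the opponents separately can change a player's ranking of strategies. Hansen and Lund [2018] handle such games through permutahedra, which suggests the following question.

**OPEN PROBLEM 7.1.** *Can the pairwise system (2)–(4) be adapted to polymatrix games while keeping an equally direct termination argument?*
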